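# Limits of Spatial Adaptation in Sequential Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential local polynomial regression gives each observation a bandwidth on arrival and never revises it. Gu & Lafferty (2012) showed that this preserves the minimax rate for uniformly smooth functions, and suggested variable bandwidths as a route to Besov spaces. We show that for their smoother this route can lose a power of the sample size. We assume a uniform design, Gaussian noise, a symmetric unimodal kernel with compact support, and interior $L_r$ loss. Our lower bound holds for every polynomial degree and every rule that chooses local bandwidths from past data, does not know the final sample size, and keeps the $t$th bandwidth above $ct^{-\kappa}$ for some $\kappa<1$. A local quadratic smoother that alternates between two bandwidths matches the exponent of the bound whenever it is at most $3/7$, and hence for all smoothness $s\le3$. For squared error over $B^s_{p,\infty}$ with $s\ge3$, the best sequential exponent tends to $(13+\sqrt{409})/40\approx0.83$ as $s-1/p\downarrow0$, while the minimax exponent is $2s/(2s+1)$.

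## 1. Introduction

A smoother can follow a function of uneven smoothness only if its bandwidth varies from place to place. For a fixed sample, the gain from doing so is known precisely. Let
$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,2,\dots \tag{1.1}$$
where $m$ lies in a ball of the Besov space $B^s_{p,\infty}$ with $\alpha=s-1/p>0$. Up to logarithms, the minimax rate in the $L_r$ norm is $n^{-\rho_b}$, where
$$\rho_b=\max\Big\{\rho\le\frac{s}{2s+1}:\ (2\alpha+1)\rho-\alpha\le\frac1r\Big\};\tag{1.2}$$
see Donoho et al. (1995) and Delyon & Juditsky (1996). Lepski et al. (1997) and Goldenshluger & Nemirovski (1997) showed how local bandwidth selection attains rates of this kind.

When the data arrive sequentially, changing a bandwidth means recomputing the fit. Gu & Lafferty (2012) avoid this by applying each new bandwidth to the new observation only. They prove that the wide early bandwidths do not harm the rate for uniformly smooth functions, and close by proposing an online version of Lepski's method for Besov spaces. We study the direct form of this proposal: keep their smoother, and let the bandwidth depend on the location and on all past data.

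We show that no such rule, under the conditions of Section 2.1, has an exponent larger than
$$\rho_*=\max\Big\{\rho\le\frac{s}{2s+1}:\ \theta(\rho)\big((2\alpha+1)\rho-\alpha\big)\le\frac1r\Big\},\qquad \theta(\rho)=1+\frac{40}{3}\Big(\rho-\frac25\Big)_+ .\tag{1.3}$$
We also show that every exponent below $\min(\rho_*,3/7)$ is attained. Early observations have little weight in the fitted level, but they can control the fitted curvature long after a local feature has been detected.

Recursive smoothing goes back to Wolverton & Wagner (1969), and a local polynomial version appears in Vilar-Fernández & Vilar-Fernández (1998). The losses previously identified are constant factors for smooth targets (Hall & Patil, 1994; Mokkadem et al., 2009; Kong & Xia, 2019). Yang & Yao (2023) reduce these factors by keeping several sets of statistics. Comte & Marie (2020) select a global bandwidth sequence from the data. Online wavelet methods can attain Besov minimax rates under squared error (Liautaud et al., 2026), so our obstruction concerns this smoother and not online estimation in general. We know of no earlier lower bound showing that it loses in rate under every data-driven choice of local bandwidths.

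Section 2 defines the estimators and presents the two-bandwidth rule. Section 3 gives the lower bound (Theorem 3.1) and the upper bound (Theorem 3.2). Section 4 evaluates the exponents. The lemmas are proved in Section A.

## 2. Sequential Smoothing with Variable Bandwidths

Let the $X_t$ be uniform on $[-2,2]$ and the $\epsilon_t$ standard normal, all independent. We estimate $m$ on $[-1,1]$, so boundary effects play no role. For $0<p<\infty$ and $s>1/p$, let $\mathcal B$ be the set of continuous $m:[-2,2]\to[-1,1]$ whose differences of order $k=\lfloor s\rfloor+1$ satisfy $\|\Delta_h^km\|_{L_p}\le h^s$ for all $h>0$.

### 2.1. The estimator

The kernel $K$ is bounded, even, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$. Its normalization does not affect the estimator, and we take $\int K=4$. Write $K_h(u)=h^{-1}K(u/h)$.

A *bandwidth rule* chooses $h_t(x)$ as a measurable function of $x$ and the first $t-1$ observations, subject to
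$$c_0t^{-\kappa}\le h_t(x)\le1\quad\text{for some constants }c_0>0,\ \kappa<1.\tag{2.1}$$
The rule may store all the data and may know $s,p,r$. It does not know when the stream will stop.

The estimate $\widetilde m_n(x)$ is the value at zero of the polynomial $P$ of degree at most $d$ minimizing
$$\sum_{t=1}^nK_{h_t(x)}(X_t-x)\,\big(Y_t-P(X_t-x)\big)^2 .\tag{2.2}$$
We set it to zero if the minimizer is not unique. We also truncate it to $[-1,1]$, which can only reduce the error. For $1\le r<\infty$ define
$$\mathcal R_n(m)=\Big(\mathbb E_m\int_{-1}^1|\widetilde m_n-m|^r\Big)^{1/r},\qquad \mathcal E_n(x)=\mathbb E_m|\widetilde m_n(x)-m(x)|.$$

### 2.2. Why early observations persist

The following heuristic explains (1.3) and is not used in the proofs. A bump of height $a$ and width $\delta$ cannot be detected before time $T=1/(a^2\delta)$. Until then, a rule with error $t^{-\rho}$ must use bandwidths of at least about $H=T^{-(1-2\rho)}$. These observations contribute $TH^4$ to the curvature entry of the Gram matrix.

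At a later time $n$ the rule has two options. With bandwidths well below $\delta$, the curvature stays wrong, and the smoother acts as a second-order kernel with error $a(n/T)^{-2/5}$. With bandwidths near $\delta$, the old observations leave an error of order $aTH^4/(n\delta^4)$. The second option becomes better only when $n/T=(H/\delta)^{20/3}$.

A proof must also rule out feedback. A rule that sees the data could try to cancel the bias with another bias, or with noise.

### 2.3. A rule with two bandwidths

For a polynomial $F(u)=\sum_jf_ju^j$ write $F^*(h)=\sum_j|f_j|h^j$. Fix $x$. For dyadic $g\le1$, let $P_g$ be the quadratic minimizing $\int K(u/g)(m(x+u)-P(u))^2du$. For $g\le1/2$ put
$$D_g=P_g-P_{2g},\qquad e_g=D_g^*(g).$$
The $j$th coefficient of $P_g$ equals $g^{-j}\,\mathbb E[g^{-1}K^{[j]}((X-x)/g)Y]$ for a fixed bounded function $K^{[j]}$ supported in $[-1,1]$. Replacing expectations by sample averages gives an estimate $\widehat e_g$. Comparing fits across scales in this way is Lepski's idea.

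**Algorithm 1.** The inputs are $\rho\in(0,3/7)$ and a small $\eta>0$. Put $\beta=1-2\rho$, $s_0=\rho/\beta$, $\theta=\theta(\rho)$ and $h_1=1$. For each $T=1,2,4,\dots$:

1. Compute $\widehat e_g$ for dyadic $g\in[1/T,1/2]$ from the observations with $T/2<t\le T$, and set
$$\widehat w=\max\Big\{1,\ \max_g\Big(g^{-s_0}\big(\widehat e_g-T^\eta(Tg)^{-1/2}\big)_+\Big)^\beta\Big\}.$$
2. Assign the bandwidth $h=T^{-\beta}\widehat w^{-2\theta}$ to all times in the epoch $(T,2T]$.
3. If $\rho>2/5$, replace it by $h'=h\widehat w^{8/3}$ at the first $\lfloor T\widehat w^{-16/3}\rfloor$ times of the epoch.
4. Replace the bandwidth by $1$ at the first $\lceil T^\eta\rceil$ times.
5. Truncate each bandwidth to $[T^{\eta-1},1]$ and round it down to a power of two.

The bandwidth $h$ serves to estimate the level, and $h'$ to correct the curvature. The rule satisfies (2.1) and costs $O(\log t)$ operations per observation and grid point.

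## 3. Risk Analysis

We write $\lesssim$ and $\asymp$ for relations up to constants, and $\lessapprox$ when a fixed power of $\log n$ is also allowed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. All constants are uniform in $x$ and $m$.

### 3.1. Lower bound

Fix a degree $d\ge0$ and a bandwidth rule. For dyadic $T$, let $\bar h_T(x)$ be a median of $\{h_t(x):T/2<t\le T\}$. The first lemma says that accuracy at the zero function forces wide bandwidths.

**Lemma 3.1.** *Suppose that $\mathcal R_n(0)=O(n^{-\rho})$ with $0<\rho<1/2$, and let $\beta=1-2\rho$. For each $\eta\in(0,1-\kappa)$ there are infinitely many dyadic $T$ with*
$$\int_{-1}^1\mathbb P_0\big(\bar h_T(x)>T^{-\beta-\eta}\big)\,dx\ge(\log T)^{-2}.$$

The second says that wide bandwidths cause a later error at the function
$$m(y)=\frac{a}{1+(y-x_0)^2/\delta^2},\qquad \delta=T^{-1/(2\alpha+1)},\quad a=c_1\delta^\alpha.\tag{3.1}$$

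**Lemma 3.2.** *Fix $0<l<1/(2\alpha+1)$, and put $L=T^l$ and $n=\lceil TL^{20/3}\rceil$. There are $c_2,c_3>0$ such that, for $m$ in (3.1), large dyadic $T$, and $x\in[-1,1]$ with $|x-x_0|\le c_2\delta$,*
$$\mathbb P_m\big(\bar h_T(x)\ge\delta L\big)\lessapprox\frac{n\mathcal E_n(x)+T\mathcal E_T(x)}{aTL^4}+T^{-c_3}.$$

The proofs are in Sections A.2 and A.3.

**Theorem 3.1.** *In the setting of Section 2, for every degree $d$, every bandwidth rule and every $\rho>\rho_*$,*
$$\limsup_{n\to\infty}\ n^\rho\sup_{m\in\mathcal B}\mathcal R_n(m)=\infty .$$

*Proof.* Suppose that $\sup_{\mathcal B}\mathcal R_n=O(n^{-\rho})$. We show that $\rho\le\rho_*$. Since $\mathcal B$ contains a Hölder ball of order $s$, we have $\rho\le s/(2s+1)$ (Stone, 1982).

The $k$th differences of $1/(1+y^2)$ are $O(h^k(1+|y|)^{-k})$ for $h\le1$, and $O(\min(1,h^k|y|^{-k}))$ for $h\ge1$. As $kp>sp>1$, their $L_p(\mathbb R)$ norm is $O(h^s)$. By scaling, (3.1) lies in $\mathcal B$ for small $c_1$. On the first $T$ observations,
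$$\mathbb E_m(d\mathbb P_0/d\mathbb P_m)^2=\big(\mathbb Ee^{m(X)^2}\big)^T\le e^{CTa^2\delta}\lesssim1.\tag{3.2}$$
The two-point method therefore gives $T^{-\rho}\gtrsim a\delta^{1/r}$, that is, $(2\alpha+1)\rho-\alpha\le1/r$. This suffices unless $\rho>2/5$ and $(2\alpha+1)\rho>\alpha$, which we now assume.

For small $\eta$, the number $l=1/(2\alpha+1)-\beta-\eta$ is positive. Take $T$ from Lemma 3.1, and partition $[-1,1]$ into intervals of length between $c_2\delta$ and $2c_2\delta$. On one of them, $I$, the average of $\mathbb P_0(\bar h_T(x)\ge\delta L)$ is $\gtrapprox1$. Let $x_0$ be its center.

By (3.2) and Cauchy–Schwarz, $\mathbb P_m(\bar h_T\ge\delta L)\gtrsim\mathbb P_0(\bar h_T\ge\delta L)^2$, so the average under $\mathbb P_m$ is also $\gtrapprox1$. By Hölder's inequality, the average of $\mathcal E_t$ over $I$ is $\lesssim\delta^{-1/r}t^{-\rho}$. Lemma 3.2 now gives
$$aTL^4\lessapprox\delta^{-1/r}n^{1-\rho}.$$
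Comparing powers of $T$ yields
$$\rho+\frac{20}3\Big(\rho-\frac25\Big)l\le\frac{\alpha+1/r}{2\alpha+1}.$$
As $\eta\downarrow0$ we have $(2\alpha+1)l\to2((2\alpha+1)\rho-\alpha)$, and this becomes the condition in (1.3). □

### 3.2. Upper bound

With the notation of Algorithm 1, measure the roughness of $m$ at $x$ by
$$w(x)=\max\Big\{1,\ \sup_g\,(e_g/g^{s_0})^\beta\Big\}.$$
Balancing bias and variance for a batch fit gives an error of order $w(x)n^{-\rho}$. The sequential rule pays a higher power of $w$.

**Lemma 3.3.** *Let $d=2$ and $0<\rho<3/7$. There is $C=C(\rho)$ such that, for all small $\eta$ and all continuous $m$ with $|m|\le1$, Algorithm 1 satisfies w.o.p.*
$$|\widetilde m_n(x)-m(x)|\lesssim w(x)^{\theta(\rho)}\,n^{-\rho+C\eta}.$$

The proof is in Section A.4.

**Theorem 3.2.** *In the setting of Section 2, for every $\rho'<\min(\rho_*,3/7)$ there is a bandwidth rule for which the local quadratic smoother satisfies $\sup_{m\in\mathcal B}\mathcal R_n(m)=O(n^{-\rho'})$.*

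*Proof.* Choose a positive $\rho$ strictly between $\rho'$ and $\min(\rho_*,3/7)$, and put $q=\theta\beta r$. Since $\beta(s_0-\alpha)=(2\alpha+1)\rho-\alpha$, definition (1.3) gives $s_0<\min(3,s,\alpha+1/q)$. Choose $s_1$ strictly between these two numbers, and put $1/p_1=(s_1-\alpha)_+$. Then $p_1\ge q$.

Let $\operatorname{osc}(x,g)$ be the error of best uniform approximation of $m$ by quadratics on $[x-g,x+g]$. We use two standard facts (DeVore & Popov, 1988; Triebel, 1992, §3.5). First, $B^s_{p,\infty}$ embeds in $B^{s_1}_{p_1,\infty}$. Second, because $1/p_1<s_1<3$, a ball of the latter space satisfies $\|\operatorname{osc}(\cdot,g)\|_{L_{p_1}}\lesssim g^{s_1}$.

As $e_g\lesssim\operatorname{osc}(x,2g)$, it follows that
$$\int_{-1}^1w^{\theta r}\le2+\sum_g\int_{-1}^1(e_g/g^{s_0})^q\lesssim1+\sum_gg^{(s_1-s_0)q}\lesssim1 .$$
Apply Lemma 3.3 with $C\eta<\rho-\rho'$. The exceptional event is negligible because the error is at most $2$. □

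## 4. Examples

The two theorems identify $\rho_*$ as the supremum of attainable exponents whenever $\rho_*\le3/7$. In that range no polynomial degree improves on degree two.

Comparing (1.2) with (1.3) shows that $\rho_*<\rho_b$ exactly when
$$\rho_b>\frac25\qquad\text{and}\qquad r>\frac{3p(2s+1)^2}{14s-13}.\tag{4.1}$$
Batch estimators keep the exponent $s/(2s+1)$ up to $r=p(2s+1)$. For $2<s\le3$, the sequential smoother keeps it exactly up to the smaller value in (4.1). When $s=3$, the transition moves from $r=7p$ to $r=147p/29$.

| $s$ | $p$ | $r$ | minimax $\rho_b$ | sequential $\rho_*$ |
|---|---|---|---|---|
| 3 | 1 | 5 | 0.4286 | 0.4286 |
| 3 | 1 | 7 | 0.4286 | 0.4221 |
| 3 | 1 | 10 | 0.4200 | 0.4164 |
| 3 | 2 | 14 | 0.4286 | 0.4255 |
| 4.25 | 1/4 | 2 | 0.4474 | 0.4227 |
| 10.1 | 1/10 | 2 | 0.4764 | 0.4183 |

*Table 1.* Exponents for the $L_r$ norm of the error, computed from (1.2) and (1.3). Both theorems apply in every row.

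Under squared error, a gap requires $p<1$, the range that describes very smooth functions with sparse singular features. For $r=2$, $s\ge3$ and $\alpha\downarrow0$, the boundary of (1.3) becomes $80\rho^2-26\rho-3=0$. Hence $2\rho_*\to(13+\sqrt{409})/40$, however large $s$ is.

## 5. Summary and Conclusions

We bounded the rate of sequential local polynomial smoothing over Besov balls, for every degree and every bandwidth rule satisfying (2.1). The bound is polynomially slower than the minimax rate in the region (4.1). Its exponent is sharp when it is at most $3/7$.

We have not proved sharpness above $3/7$ or determined the subpolynomial factors, and Algorithm 1 takes its target exponent as an input. The lower bound does not cover smoothers that restart, reweight old observations, or inspect an observation before assigning its bandwidth.

## A. Proofs

### A.1. Preliminaries

Fix $x$, and put $U_t=X_t-x$ and $k_t=K_{h_t}(U_t)$. Write $\mathbb E_{t}$ for expectation given the first $t$ observations, so that $\mathbb E_{t-1}k_t=1$. Let $\mu_t$ put mass $k_i$ at $U_i$ for each $i\le t$. Its compensator $\nu_t$ has total mass $t$ and density $\frac14\sum_{i\le t}K_{h_i}$, which is even and nonincreasing in $|u|$.

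Let $Q_t$ minimize $\int Q^2d\mu_t$ among polynomials of degree at most $d$ with $Q(0)=1$, and let $\lambda_t\le\mu_t(\mathbb R)$ be the minimum. This is the extremal polynomial of the Christoffel function (Szegő, 1975). It satisfies
$$\int Q_tF\,d\mu_t=\lambda_tF(0)\qquad(\deg F\le d).\tag{A.1}$$
Consequently
$$N_t=\sum_{i\le t}k_iQ_t(U_i)(Y_i-m(x))$$
equals $\lambda_t$ times the error of the untruncated estimator.

When $\mu_t$ has at least $d+1$ nonzero atoms, $Q_t$ has only real roots. Otherwise a factor $|1-u/z|^2$ could be replaced by the smaller $(1-u\operatorname{Re}z^{-1})^2$.

Freedman's (1975) inequality states that martingale differences $\xi_t$ bounded by $\gamma$, with $V=\sum\mathbb E_{t-1}\xi_t^2$, satisfy $\mathbb P(|\sum\xi_t|\ge y,\ V\le v)\le2e^{-y^2/(2v+2\gamma y)}$. Suppose instead that $|\xi_t|\le\gamma(1+|\epsilon_t|)$ with $\gamma$ deterministic. Truncating at $|\epsilon_t|=\log n$, recentering, and taking a union over dyadic values of $v$ gives
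$$\Big|\sum_{t\le n}\xi_t\Big|\lessapprox\sqrt V+\gamma\qquad\text{w.o.p.}\tag{A.2}$$

**Lemma A.1.** *The following hold w.o.p. Part (a) is for any one deterministic $f$. The others hold simultaneously for all $t\le n$, all $h$, and all $F$ of degree at most $d$.*

(a) *If $|f(u)|\le\gamma|u|$, then $|\int f\,d(\mu_n-\nu_n)|\lessapprox(\gamma\int|f|\,d\nu_n)^{1/2}+\gamma$.*

(b) *$\mu_t(\mathbb R)\lessapprox t$ and $|\epsilon_t|\le\log n$.*

(c) *If at least $n'$ of $h_1,\dots,h_t$ are at least $h$, and $n'h\ge\log^6n$, then $\int_{|u|\ge ch}F^2d\mu_t\gtrapprox n'F^*(h)^2$ for a constant $c>0$.*

(d) *If $F(0)=0$ and $n^{-2}\le h\le1$, then*
$$\Big(\sum_{i\le t}k_iF(U_i)\epsilon_i\Big)^2\lessapprox\frac1h\Big(\int F^2d\mu_t+tF^*(h)^2\Big).$$

*Proof.* Parts (a) and (b) follow from (A.2) and the Gaussian tail, since $k_i|U_i|\lesssim1$ and $k_i\lesssim i$.

For (c), some dyadic range $(g,2g]$ with $2g\ge h$ contains $n''\gtrsim n'/\log n$ of the bandwidths. Take $d+1$ subintervals of $[2cg,4cg]$ whose lengths and separations are of order $g$, with $c$ so small that $K(4c)>0$. By (A.2), each receives $\gtrsim n''g$ of these observations, and each such observation has weight $\gtrsim1/g$. By Lagrange interpolation, $|F|\gtrsim F^*(g)$ throughout at least one subinterval.

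For (d), we use Theorem 1 of Abbasi-Yadkori et al. (2011). For vectors $v_i$ determined before $\epsilon_i$, and $V_t=V_0+\sum_{i\le t}v_iv_i^T$, it gives with probability $1-\pi$, for all $t$,
$$\Big\|\sum_{i\le t}v_i\epsilon_i\Big\|^2_{V_t^{-1}}\le\log\frac{\det V_t}{\pi^2\det V_0}.$$
Take $v_i=k_i(1,U_i,\dots,U_i^d)^T$, $V_0=n^{-4d}I$ and $\pi=e^{-\log^2n}$. The left side of (d) is then $\lessapprox\sum k_i^2F(U_i)^2+F^*(h)^2$. If $h_i>h$, use $k_i\lesssim1/h$. If $h_i\le h$, use $k_iF(U_i)^2\lesssim h_i^{-1}(h_i/h)^2F^*(h)^2$ and (b). □

We always have $|N_t|\le\mu_t(\mathbb R)\max_{i\le t}|Y_i-m(x)|$. If $|m(x)|\le1/2$ and the estimator is truncated, its error is at least $1/2$. Thus (b) gives
$$\mathbb E|N_t|\lessapprox t\,\mathcal E_t(x)+1\qquad\text{when }|m(x)|\le1/2.\tag{A.3}$$

The next lemma limits how much noise a rule can hide through feedback.

**Lemma A.2.** *Let $I\subset[1,n]$ be an interval of $n'$ times, and let $h\ge1/n'$. Let $\xi_t$ be martingale differences that vanish when $|U_t|>h_t$, with $\sum_I\mathbb E\xi_t^2\lesssim n^3$. Then*
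$$\mathbb E\sum_{t\in I:\,h_t\le h}|\xi_t|\lessapprox\sqrt{n'h}\,\Big(\mathbb E\Big|\sum_{t\in I}\xi_t\Big|+1\Big).$$

*Proof.* Put $\mathcal S=(\sum_I\xi_t^2)^{1/2}$. Burkholder's (1973) inequality gives $\mathbb P(\mathcal S>y)\le3\,\mathbb E|\sum_I\xi_t|/y$. Integrating over $1\le y\le n^3$, and using the second moment beyond that, gives $\mathbb E\mathcal S\lessapprox\mathbb E|\sum_I\xi_t|+1$. The number of $t\in I$ with $|U_t|\le h$ is $\lessapprox n'h$ w.o.p. Apply Cauchy–Schwarz. □

### A.2. Proof of Lemma 3.1

Here $m=0$. Fix dyadic $T$ and $h$ with $T^{-\kappa}\lesssim h\le T^{-\beta-\eta}$, and put $n=2T$. Let $z_t=(U_t,\dots,U_t^d)^T$ and $G_t=\sum_{i\le t}k_iz_iz_i^T$; these are empty if $d=0$. Let $\widehat F_t$ be the weighted least squares fit to $\epsilon_1,\dots,\epsilon_t$ among polynomials of degree at most $d$ vanishing at zero.

On $\{h\le\bar h_T<2h\}$, we have w.o.p.
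$$\int F^2d\mu_T\gtrapprox TF^*(h)^2\ \text{ for all }F,\qquad\int\widehat F_T^2d\mu_T\lessapprox\frac1h.\tag{A.4}$$
The first bound is Lemma A.1(c). The second follows from (d), since $\int\widehat F_T^2d\mu_T=\sum_{i\le T}k_i\widehat F_T(U_i)\epsilon_i$. Let $\mathcal A$ be the event that $h\le\bar h_T<2h$ and (A.4) holds. It is determined at time $T$.

On $\mathcal A$ we use recursive residuals (Brown et al., 1975; Lai & Wei, 1982). For $T<t\le n$ put $k_t'=k_t/(1+k_tz_t^TG_{t-1}^{-1}z_t)$. Regress any two sequences on the $z_i$. By the Woodbury formula, the weighted inner product of their residuals increases at time $t$ by $k_t'$ times the product of their prediction errors. For the sequences $1$ and $\epsilon_i$, with sums over $T<t\le n$, this gives
$$\begin{aligned}
N_t-N_{t-1}&=k_t'Q_{t-1}(U_t)\big(\epsilon_t-\widehat F_{t-1}(U_t)\big),\\
\sum k_t'Q_{t-1}(U_t)^2&\le\lambda_n,\\
\sum k_t'\big(\epsilon_t-\widehat F_{t-1}(U_t)\big)^2&\le\sum k_t\epsilon_t^2+\int\widehat F_T^2d\mu_T .
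\end{aligned}\tag{A.5}$$

By (A.4), $z_t^TG_{t-1}^{-1}z_t\lessapprox U_t^2/(Th^2)$ when $|U_t|\le4h$. So for $h_t\le4h$ we have $k_t'\gtrapprox k_t$ and $\mathbb E_{t-1}(k_t-k_t')\lessapprox1/(Th)$. For larger $h_t$,
$$k_t-k_t'\le k_t\log\frac{\det G_t}{\det G_{t-1}}\lesssim\frac1h\log\frac{\det G_t}{\det G_{t-1}},$$
and these logarithms sum to $O(\log n)$. Taking expectations in the last line of (A.5) gives $\mathbb E1_{\mathcal A}\sum k_t'\widehat F_{t-1}(U_t)^2\lessapprox1/h$. Since $\mathbb E\lambda_n\le n$, Cauchy–Schwarz yields
$$\mathbb E1_{\mathcal A}\sum k_t'\big|Q_{t-1}(U_t)\widehat F_{t-1}(U_t)\big|\lessapprox\sqrt{T/h}.\tag{A.6}$$

Now let $\xi_t=1_{\mathcal A}k_t'Q_{t-1}(U_t)\epsilon_t$, so that $\sum\mathbb E\xi_t^2\lesssim n^2$. If $h_t\le4h$, then $\mathbb E_{t-1}|\xi_t|\gtrapprox1_{\mathcal A}$, because $\int K|F|\gtrsim|F(0)|$ for polynomials of degree at most $d$. On $\mathcal A\cap\{\bar h_{2T}\le2\bar h_T\}$ there are at least $T/2$ such times.

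Split $(T,2T]$ into $J$ equal blocks, with $J\asymp T^{\eta/2}$ dyadic. Apply Lemma A.2 to each block and sum. Using (A.3), (A.5) and (A.6),
$$T\,\mathbb P(\mathcal A,\ \bar h_{2T}\le2\bar h_T)\lessapprox\sqrt{\frac{Th}J}\,\Big(T\sum_{j=0}^J\mathcal E_{T+jT/J}(x)+J+\sqrt{T/h}\Big).$$
Integrating over $x$ bounds the integral of this probability by $\sqrt{JTh}\,T^{-\rho}+J^{-1/2}\lesssim T^{-\eta/4}$, up to logarithms. This is summable over the dyadic $h$ and $T$ considered.

By Borel–Cantelli, for almost every $x$ and sample path, every large dyadic $T$ satisfies $\bar h_T>T^{-\beta-\eta}$ or $\bar h_{2T}>2\bar h_T$. Bandwidths are bounded, so the first alternative occurs infinitely often. The integrals in the lemma therefore have an infinite sum, whereas $(\log T)^{-2}$ is summable over dyadic $T\ge2$. □

### A.3. Proof of Lemma 3.2

Put
$$H=\delta L,\qquad h_\circ=\delta L^{-4/3},\qquad B=TL^4,\qquad\Gamma=\sqrt{n/\delta}.$$
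Since $a^2\delta T\asymp1$,
$$n(h_\circ/\delta)^2\asymp B,\qquad\sqrt{n/h_\circ}\asymp\Gamma L^{2/3}\asymp aB.\tag{A.7}$$
Write $N_t=M_t+S_t+b_t$, where
$$M_t=\sum_{i\le t}k_i\epsilon_i,\quad S_t=\sum_{i\le t}k_i(Q_t(U_i)-1)\epsilon_i,\quad b_t=\int Q_t(u)\big(m(x+u)-m(x)\big)d\mu_t.$$
Let $\mathcal P=\{\bar h_T\ge H\}$. Let $\mathcal W$ be the event that at least $n/4$ of the first $n$ bandwidths are at least $h_\circ$.

**Claim.** *On $\mathcal P$, w.o.p.,*
$$N_n=M_n-\Pi+O(T^{-c}aB)\tag{A.8}$$
*for some $c>0$, where $\Pi\ge0$, and $\Pi\gtrapprox aB$ on $\mathcal W$.*

Steps 1–3 prove the claim. In them we work on $\mathcal P$ and the events of Lemma A.1, and drop the subscript $n$. Put
$$R=Q^*(\delta)\ge1,\qquad\psi(u)=\frac{u^2}{u^2+\delta^2},\qquad W=\int Q^2\psi\,d\mu .$$
Lemma A.1(c) gives
$$TR^2\le TQ^*(H)^2\lessapprox W\le\lambda\lessapprox n,\qquad\text{and}\qquad W\gtrapprox B\ \text{ on }\mathcal W.\tag{A.9}$$
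Part (d), with $F=Q-1$ and $h=\delta/R$, gives
$$|S|\lessapprox\sqrt R\,\Gamma.\tag{A.10}$$

**Step 1. An exact formula for the bias.** Put $\zeta=x_0-x+i\delta$ and $\phi(u)=u/(u-\zeta)$. Then $m(x+u)-m(x)=a\operatorname{Im}[(\delta/\zeta)\phi(u)]$.

Let $F$ have degree at most $d$, with $F(\zeta)\ne0$. Then $\phi\cdot(1-F/F(\zeta))$ is a polynomial of degree at most $d$ vanishing at zero. By (A.1),
$$b=a\operatorname{Im}[(\delta/\zeta)Z],\qquad Z=\int Q\phi\,d\mu=\frac1{F(\zeta)}\int QF\phi\,d\mu.\tag{A.11}$$
This is the classical device for the remainder in Gaussian quadrature.

Since the roots $u_j$ of $Q$ are real, $|Q(\zeta)|\asymp R$, and $\prod_j(1+h/|u_j|)\asymp|Q(ih)|\asymp Q^*(h)$ for all $h>0$. The even part of $\phi$ is $u^2/(u^2-\zeta^2)=(1+O(c_2))\psi$. Its odd part $\phi_o$ satisfies $|\phi_o|\lesssim\delta|u|/(u^2+\delta^2)$. In particular, $|\phi|\lesssim\sqrt\psi$.

**Step 2. Approximate symmetry.** A few wide windows can make $\mu$ far from symmetric, so we first separate the large roots of $Q$. Let $\omega=\log n$. Choose $\Lambda\in\{\delta\omega^{2j+1}:0\le j\le d\}$ so that no root has modulus in $(\Lambda/\omega,\Lambda\omega]$.

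Write $Q=(Q_e+Q_o)V$. Here $V(0)=1$, $V$ carries the roots of modulus greater than $\Lambda\omega$, and $Q_e,Q_o$ are the even and odd parts of the remaining factor. The root locations imply
$$|V(u)-1|\lesssim\frac{|u|}{\Lambda\omega}\quad(|u|\le\Lambda),\qquad|Q_eQ_o|V^2\lesssim\frac{Q^2}\omega\quad(|u|>\Lambda).\tag{A.12}$$

Let $F$ be a product of two of $Q$, $Q_eV$ and $Q_oV$, or let $F=Q^2-1$. Let $\chi$ be $\psi$ or $\phi_o$; if $F(0)=0$, allow also $\chi=1$. We show that
$$\Big|\int_{|u|\le\Lambda}F\chi\,d(\mu-\nu)\Big|\le\Xi\qquad\text{for some }\Xi\lessapprox R\Gamma.\tag{A.13}$$

We have $F^*\lesssim(Q^*)^2$ and $Q^*(\Lambda)\lessapprox R$. Apply Lemma A.1(a) to the finitely many functions $u^j\chi1_{|u|\le\Lambda}$, with $\gamma\asymp\Lambda^j/\delta$, and sum against the coefficients of $F$. The left side of (A.13) is then
$$\lessapprox R\sqrt{\mathcal I/\delta}+R^2/\delta,\qquad\text{where }\ \mathcal I=\int_{|u|\le\Lambda}Q^*(|u|)^2d\nu.$$
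The restriction of $\nu$ to $[-\Lambda,\Lambda]$ is a mixture of uniform measures on symmetric intervals. Hence $\mathcal I\lesssim\int_{|u|\le\Lambda}Q^2d\nu$, and the case $F=Q^2-1$ gives $\mathcal I\lessapprox n+R^2/\delta$. By (A.9) and $T\delta\ge1$, we have $R^2/\delta\lessapprox n$. This proves (A.13).

Put $A^2=\int Q_o^2V^2d\mu$. By (A.1), $A^2=-\int Q_eQ_oV^2d\mu$. The region $|u|>\Lambda$ contributes $O(W/\omega)$ by (A.12). On $|u|\le\Lambda$, replace $\mu$ by $\nu$. The odd function $Q_eQ_o$ integrates to zero, and
$$|Q_eQ_o(V^2-1)|\lesssim\omega^{-1}(Q^2\psi+Q_o^2V^2).$$
Changing back to $\mu$ gives $A^2\lesssim(W+A^2)/\omega+\Xi$, so
$$A^2\lesssim W/\omega+\Xi.\tag{A.14}$$

We treat $\int Q^2\phi_o\,d\mu$ in the same way. The outer region contributes $O(W/\omega)$. On the inner region $Q_e^2\phi_o$ has $\nu$-integral zero, and
$$|(Q^2-Q_e^2)\phi_o|\lesssim\omega^{-1/2}Q^2\psi+\omega^{1/2}Q_o^2V^2 .$$
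Therefore
$$\int Q^2\phi\,d\mu=(1+O(c_2))W+O\big(\omega^{-1/2}W+\omega^{1/2}\Xi\big).\tag{A.15}$$

**Step 3. The sign and size of the bias.** There are two cases.

*Case 1: $W\ge\omega\Xi$.* Let $\bar Q$ minimize $\int F^2V^2d\mu$ over even $F$ with $F(0)=1$ and $\deg F\le\deg(Q_e+Q_o)$. As a polynomial in $u^2$, it has real roots by the argument of Section A.1. These roots are positive, since a factor $1+cu^2$ with $c>0$ could be deleted. Hence $\bar Q(\zeta)=(1+O(c_2))\bar Q^*(\delta)$.

By (A.1) and minimality,
$$\int(\bar QV-Q)^2d\mu=\int\bar Q^2V^2d\mu-\lambda\le\int Q_e^2V^2d\mu-\lambda=A^2\lesssim W/\omega .$$
Thus $\int Q\bar QV\phi\,d\mu$ differs from (A.15) by $O(W\omega^{-1/2})$. Choose $c_2$ small, and apply (A.11) with both $F=Q$ and $F=\bar QV$. We obtain
$$\bar Q^*(\delta)\asymp R,\qquad-b\asymp aW/R .$$
Also $(\bar QV)^*(H)\ge|\bar Q(iH)V(iH)|\ge\bar Q^*(H)\ge L^2(\bar Q^*(\delta)-1)$. Lemma A.1(c) therefore gives
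$$W\gtrsim\int\bar Q^2V^2\psi\,d\mu\gtrapprox B(\bar Q^*(\delta)-1)^2.$$

If $\bar Q^*(\delta)>2$, then $-b\gtrapprox aBR$. For large $T$ this exceeds $2|S|$, by (A.7) and (A.10), and we take $\Pi=-b-S$. If $\bar Q^*(\delta)\le2$, then $|S|\lessapprox\Gamma$. We take $\Pi=-b$, which is $\gtrapprox aB$ on $\mathcal W$ by (A.9).

*Case 2: $W<\omega\Xi$.* Now $W+A^2\lessapprox R\Gamma$. By (A.11) with $F=Q$ and (A.15), $|b|\lessapprox\Gamma$. Write $Q=\sum q_ju^j$. From (A.9),
$$|q_1|\delta\lessapprox L\sqrt{R\Gamma/B},\qquad|q_j|\delta^j\lessapprox\sqrt{R\Gamma/B}\quad(j\ge2).$$
Hence $R\lessapprox1+L^2\Gamma/B\asymp1+aL^{4/3}$, and $|S|\lessapprox(L^{-2/3}+\sqrt a)\,aB$. So (A.8) holds with $\Pi=0$.

It remains to exclude $\mathcal W$ in this case. The linear coefficient of $Q_oV$ is $q_1+O(1/\delta)$. On $\mathcal W$, Lemma A.1(c) applied to $Q_oV$ at scale $h_\circ$ gives $|q_1|\delta\lessapprox1+\sqrt{R\Gamma/B}$. Then $R\lessapprox1$, so $B\lessapprox W\lessapprox\Gamma$, contradicting (A.7). This proves the claim.

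**Step 4. Noise cannot cancel the bias.** On $\mathcal P$, w.o.p., we have $|b_T|\le a\mu_T(\mathbb R)\lessapprox\Gamma$. Lemma A.1(c) gives $Q_T^*(H)\lessapprox1$, and then (d) gives $|S_T|\lessapprox\sqrt{T/H}\le\Gamma$. So $|M_T|\lessapprox|N_T|+\Gamma$.

Set $\Pi=0$ outside $\mathcal P$ and on the exceptional event. The variable $\Delta=1_{\mathcal P}(M_n-M_T)$ has mean zero and second moment $O(n^3)$. By (A.3) and (A.8),
$$\mathbb E|\Delta-\Pi|\lessapprox\Upsilon:=n\mathcal E_n(x)+T\mathcal E_T(x)+T^{-c_3}aB.$$
Because $\Pi\ge0$ and $\mathbb E\Delta=0$, both $\mathbb E\Pi$ and $\mathbb E|\Delta|$ are $\lessapprox\Upsilon$. The first bound gives $\mathbb P(\mathcal P\cap\mathcal W)\lessapprox\Upsilon/(aB)$.

On $\mathcal P\setminus\mathcal W$, at least $n/4$ times in $(T,n]$ have $h_t\le h_\circ$. Lemma A.2 with $\xi_t=1_{\mathcal P}k_t\epsilon_t$ gives $n\,\mathbb P(\mathcal P\setminus\mathcal W)\lessapprox\sqrt{nh_\circ}\,\Upsilon$. By (A.7), this probability is also $\lessapprox\Upsilon/(aB)$. □

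### A.4. Proof of Lemma 3.3

In this section $\prec$ hides factors $O(n^{C\eta})$, and all estimates hold w.o.p. Put $\mathcal N=w^\theta n^{1-\rho}$. We may assume that $\mathcal N\le n$ and $\eta\le\min(\beta,1/2)$. Lemma A.1(c) gives $\lambda_n\gtrapprox n$, so it suffices to prove $|N_n|\prec\mathcal N$.

By (A.2), $|\widehat e_g-e_g|\le T^\eta(Tg)^{-1/2}$ in every epoch with $n^\eta\le T<n$. In these epochs $\widehat w\le w$. Thus all bandwidths up to time $n$ are at least $h_*=n^{-\beta}w^{-2\theta}/2$, and $1/h_*\lesssim\sqrt{n/h_*}\asymp\mathcal N$.

Telescoping the $P_g$ gives
$$N_n=\sum_tk_tQ(U_t)\big(Y_t-P_{h_t}(U_t)\big)+\sum_gZ_g,\qquad Z_g=\sum_{h_t\le g}k_tQ(U_t)D_g(U_t)-\lambda D_g(0).\tag{A.16}$$

**Step 1. The Gram matrix and the noise.** Put $\sigma_j=\sum_{t\le n}h_t^j$ and $\tau_j=\int u^jd\mu$. Step 4 of the algorithm ensures that $\sigma_2\ge\sigma_4\gtrsim n^\eta$. By (A.2),
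$$\tau_2\asymp\sigma_2,\quad\tau_4\asymp\sigma_4,\quad|\tau_1|\lessapprox\sqrt{\sigma_1},\quad|\tau_3|\lessapprox\sqrt{\sigma_5}.$$
In particular, $u$ and $u^2$ are asymptotically orthogonal in $L_2(\mu)$.

Put $\vartheta=\tau_2/\tau_4\asymp\sigma_2/\sigma_4$. The polynomial $1-\vartheta u^2$ is orthogonal to $u^2$, so
$$\int(Q-1+\vartheta u^2)^2d\mu\lesssim\frac{(\tau_1-\vartheta\tau_3)^2}{\tau_2}\lessapprox\frac{\sigma_1}{\sigma_2}+\frac{\sigma_2}{\sigma_4}\le2\sqrt n.\tag{A.17}$$
Near orthogonality also gives $q_j^2\sigma_{2j}\lessapprox n$ for the coefficients of $Q$.

For $j=0,1,2$, the variables $k_tU_t^j(Y_t-P_{h_t}(U_t))1_{h_t\ge h_*}$ are martingale differences. By (A.2), their sum is $\lessapprox\sqrt{\sigma_{2j}/h_*}$ in absolute value. So the first term of (A.16) is $\lessapprox\mathcal N$. The terms with $g<h_*$ contribute $O(\lambda w^{1/\beta}h_*^{s_0})\lessapprox\mathcal N$.

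**Step 2. The bias at one scale.** Fix a dyadic $g\in[h_*,1/2]$. Put $e=\max(e_g,g^{s_0})\lesssim1$ and $\sigma_4^>=\sum_{h_t>g}h_t^4\ge1$. Divide the times arbitrarily into $n_0$ *early* times and the remaining *late* times. Let $\sigma_2^{\rm late}$ be the late part of $\sigma_2$. We show that
$$|Z_g|\lessapprox\mathcal N+en_0+\frac e{g^2}\,\sigma_2^{\rm late}\,\frac{\sigma_4^>}{\sigma_4}.\tag{A.18}$$
By Cauchy–Schwarz on the early times,
$$\sigma_2\le2\sigma_2^{\rm late}\qquad\text{or}\qquad\sigma_2^2/\sigma_4\le4n_0.\tag{A.19}$$

Suppose first that $g^2\sigma_2\le\sigma_4/2$, which implies $\sigma_4^>\ge\sigma_4/2$. Write $Z_g=\sum k_tQ(U_t)f_t$, where $f_t=D_g(U_t)1_{h_t\le g}-D_g(0)$. Put
$$\Psi=\sum_t\min(h_t^2/g^2,1)\le n_0+\sigma_2^{\rm late}/g^2.$$
The linear term of $D_g$ has kernel mean zero. So (A.2) gives $|\sum k_tf_t|\lessapprox e\Psi+\mathcal N$ and $\sum k_tf_t^2\lessapprox e^2(\Psi+1/g)$. By (A.17), $\int(Q-1)^2d\mu\lessapprox\sigma_2^2/\sigma_4+\sqrt n$. Hence $|Z_g|\lessapprox\mathcal N+e(\Psi+\sigma_2^2/\sigma_4)$, and (A.19) gives (A.18).

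Suppose next that $g^2\sigma_2>\sigma_4/2$, so that $\vartheta g^2\gtrsim1$. By (A.1), $Z_g=-\sum_{h_t>g}k_tQ(U_t)D_g(U_t)$. We have
$$|D_g|\lesssim e(1+u^2/g^2),\quad|1-\vartheta u^2|\lesssim\vartheta g^2(1+u^2/g^2),\quad\sum_{h_t>g}k_t(1+U_t^4/g^4)\lessapprox\sigma_4^>/g^4.$$
With (A.17), these give $|Z_g|\lessapprox e\vartheta\sigma_4^>/g^2+\sqrt n$. Since $\vartheta\sigma_4^>/g^2\lesssim\sigma_2^2/\sigma_4$, (A.19) again gives (A.18).

**Step 3. The bandwidth schedule.** Put $v=(e/g^{s_0})^\beta\in[1,w]$ and $t_g=1/(ge^2)\gtrsim1$. Then
$$g=t_g^{-\beta}v^{-2},\qquad e=vt_g^{-\rho}.$$
In every epoch with $T\ge\max(n^\eta,16n^{2\eta}t_g)$, the bound on $\widehat e_g-e_g$ gives $\widehat w\ge v/2$.

Call a time late if it lies in such an epoch, the nominal bandwidth $h$ of that epoch is at least $T^{\eta-1}$, and the time is not affected by step 4 of the algorithm. An epoch with $T\ge n^\eta$ and $h<T^{\eta-1}$ has $T\prec\mathcal N$. Therefore $n_0\prec\mathcal N+\min(t_g,n)$, and $en_0\prec\mathcal N$.

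The late times of one epoch contribute an amount $\sigma_{2,T}\lesssim Th^2$ to $\sigma_2$. If $\rho\le2/5$, then
$$\frac e{g^2}Th^2=v^5t_g^{2-5\rho}T^{1-2\beta}\widehat w^{-4}\lesssim\widehat wT^{1-\rho}\le\mathcal N,$$
which bounds this epoch's share of the last term in (A.18).

Now let $\rho>2/5$, and put $T'=T\widehat w^{-40/3}$. The exponents in Algorithm 1 satisfy
$$h'=(T')^{-\beta}\widehat w^{-2},\qquad Th^2h'^2=(T')^{1-4\beta}.$$
The epochs with $T<n^\eta$, step 4, and the lower truncation together contribute $\prec1$ to $\sigma_4^>$. Apart from these, an epoch contributes $O((T')^{1-4\beta})$, and only if $h'>g$. In that case either $T\prec t_g$, or $\widehat w\ge v/2$ and hence $T'\lesssim t_g$. It follows that $\sigma_4^>\prec t_g^{1-4\beta}$.

If $T'\ge1$, then $h'\le1$ and the epoch has at least one wide time. The wide times come first, so $\sigma_4\gtrsim\sigma_{2,T}h'^2$ even if the epoch is incomplete. Combining this with the trivial bound $\sigma_4^>\le\sigma_4$ gives
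$$\sigma_{2,T}\frac{\sigma_4^>}{\sigma_4}\prec Th^2\min\big\{1,(t_g/T')^{1-4\beta}\big\}\le Th^2(t_g/T')^{5\rho-2},$$
because $0<5\rho-2\le1-4\beta$. Multiplying the right side by $e/g^2=v^5t_g^{2-5\rho}$ gives $v^5\widehat w^{\theta-5}T^{1-\rho}\lesssim\mathcal N$.

There are $O(\log n)$ epochs and $O(\log n)$ scales $g\ge h_*$. Summing over them in (A.18) and (A.16) proves $|N_n|\prec\mathcal N$. □
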